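\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Guesswork Subject to a Total Entropy Budget:\\
A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two i.i.d.\ secret strings of equal total entropy whose sources lie in one tilted family. Rezaee, Beirami, Makhdoumi, M\'edard, and Duffy stated that the less uniform source has larger guesswork moments, and yet is more likely to be guessed within a limited budget, if and only if the more uniform source satisfies their skewentropy condition (SEC). We show that this cannot be proved as stated: both implications fail on every alphabet with at least three letters. We then give a short proof of a corrected equivalence. Each of the two orderings holds for all pairs in a tilted family if and only if every member of the family satisfies the non-strict SEC. The proof rests on two facts. The SEC is the sign of the derivative of the ratio of varentropy to entropy, and R\'enyi entropy is an average of Shannon entropies along the family. The original statements follow unchanged for all non-uniform binary sources, and for all sources with one most likely letter and equiprobable remaining letters.
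\end{abstract}

\section{Introduction}

A secret string $X^n$ has i.i.d.\ letters with distribution $\theta$ on a finite alphabet $\mc X$. An attacker who knows $\theta$ tries the strings from the most likely to the least likely, and the number of trials is the guesswork $G_\theta(X^n)$.

Massey~\cite{massey} bounded the expected guesswork from below in terms of the Shannon entropy. Ar{\i}kan~\cite{arikan} showed that for $\rho>0$ the moment $\mathbb E[G_\theta(X^n)^\rho]$ has exponential growth rate $\rho H_{1/(1+\rho)}(\theta)$, where $H_\beta(\theta)=\frac1{1-\beta}\log\sum_i\theta(i)^\beta$ is the R\'enyi entropy.\footnote{All logarithms are natural.} Pfister and Sullivan~\cite{pfister} extended this to $\rho>-1$. Christiansen and Duffy~\cite[Theorem~3 and Section~III]{cd} showed that $n^{-1}\log G_\theta(X^n)$ obeys a large deviations principle whose rate function on $[0,\log|\mc X|]$ is
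\begin{equation}
\Lambda^*_\theta(g)=\sup_{\rho\in\mathbb R}\{\rho g-\Lambda_\theta(\rho)\},\qquad
\Lambda_\theta(\rho)=
\begin{cases}
(1+\rho)\log\sum_i\theta(i)^{1/(1+\rho)},&\rho>-1,\\
\log\max_i\theta(i),&\rho\le-1.
\end{cases}
\label{eq:Lambda}
\end{equation}
Beirami \textit{et al.}~\cite{tilting} expressed $\Lambda^*_\theta$ through tilted distributions, and Girish \textit{et al.}~\cite{girish} recently rederived that expression by counting types. We use these works only to interpret the quantities in~\eqref{eq:Lambda}, which we take as definitions.

Rezaee \textit{et al.}~\cite{source} compared a source $\theta_1$ with its lower-entropy tilts at equal total entropy. Their main results~\cite[Theorems~1 and~3]{source} assert that the moments, and likewise the rate functions, are ordered if and only if $\theta_1$ satisfies the skewentropy condition (SEC). The proofs treat an inequality over a whole range of parameters as equivalent to the sign of a derivative at one point; see the passages from (22) to (25) and from (35) to (38) in~\cite{source}. We know of no other proof and of no earlier correction.

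In this paper, we show that the gap cannot be filled, because both theorems are false in both directions when $|\mc X|\ge3$ (Theorem~\ref{thm:false}). We therefore do not prove them as printed. We prove instead that each ordering holds throughout a tilted family exactly when the non-strict SEC does (Theorems~\ref{thm:moments} and~\ref{thm:success}). We also recover the printed statements for a class of sources that contains all non-uniform binary ones (Theorem~\ref{thm:binary}), and a local version for every source that satisfies the SEC (Theorem~\ref{thm:local}).

One monotonicity argument gives both orderings, and it never differentiates a R\'enyi entropy with respect to the tilt. Its ingredients are known. Baez~\cite{baez} describes R\'enyi entropy as a difference quotient of free energy, and the integral form that we use appears in Hung \textit{et al.}~\cite[(1.10)]{hung}. The derivatives of entropy and varentropy along the family, and the ratio of tilted entropies that serves as our integrand, occur in~\cite[Lemmas~4 and~8, and (35)]{source}. What we add is to read the SEC as monotonicity of varentropy over entropy, and to use that monotonicity under the integral sign. All identities that we need are proved in the appendix.

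\section{Problem Setup}

Let $\Theta_{|\mc X|}$ be the set of non-uniform probability vectors on $\mc X$ with positive entries. We write $\theta(i)$ for the entries of $\theta$ and keep subscripts for naming sources. The terminology follows~\cite{source}.

\begin{definition}[tilt and tilted family]
For $\theta\in\Theta_{|\mc X|}$ and $a>0$, the tilt $\tau(\theta,a)$ is the probability vector proportional to $(\theta(i)^a)_i$. The tilted family of $\theta$ is $\Gamma^+_\theta=\{\tau(\theta,a):a>0\}$, and its low-entropy part is $\underline\Gamma^+_\theta=\{\tau(\theta,a):a>1\}$.
\end{definition}

Note that $\tau(\tau(\theta,a),b)=\tau(\theta,ab)$.

\begin{definition}[entropy ratio]
For $\theta_1\in\Theta_{|\mc X|}$ and $\theta_2\in\underline\Gamma^+_{\theta_1}$, put $\eta=H(\theta_2)/H(\theta_1)$, where $H$ is the Shannon entropy.
\end{definition}

Thus $n$ letters from $\theta_1$ carry the same total entropy as $n/\eta$ letters from $\theta_2$.

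\section{Positive Moments of Guesswork}

At equal total entropy, every positive moment of guesswork has a larger exponent under $\theta_2$ than under $\theta_1$ precisely when
\begin{equation}
H_{1/(1+\rho)}(\theta_1)<\frac1\eta H_{1/(1+\rho)}(\theta_2)\qquad\forall\rho>0.
\tag{M}\label{eq:M}
\end{equation}

\begin{definition}[SEC~\cite{source} and weak SEC]
Let $V(\theta)$ and $S(\theta)$ be the variance and the third central moment of the information variable $\log(1/\theta(X))$, where $X\sim\theta$. Put
\begin{equation}
\Delta(\theta)=V(\theta)^2+2H(\theta)V(\theta)-H(\theta)S(\theta).
\end{equation}
The source $\theta$ satisfies the SEC if $\Delta(\theta)>0$. We say that it satisfies the weak SEC if $\Delta(\theta)\ge0$.
\end{definition}

Theorem~1 of~\cite{source} asserts that \eqref{eq:M} holds for every $\theta_2\in\underline\Gamma^+_{\theta_1}$ if and only if $\theta_1$ satisfies the SEC. Our corrected statement is the following.

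\begin{theorem}
\label{thm:moments}
Let $\theta\in\Theta_{|\mc X|}$, and let $J\subseteq(0,\infty)$ be an interval with $\inf J=0$. Then \eqref{eq:M} holds for all pairs $\theta_1=\tau(\theta,a_1)$, $\theta_2=\tau(\theta,a_2)$ with $a_1<a_2$ in $J$ if and only if $\tau(\theta,a)$ satisfies the weak SEC for all $a\in J$.
\end{theorem}

The proof also yields the comparison with the uniform source in~\cite[Corollary~2]{source}, which needs no condition.

\begin{corollary}
\label{cor:moments}
For every $\theta\in\Theta_{|\mc X|}$ and $\rho>0$, we have $\log|\mc X|<\frac1\eta H_{1/(1+\rho)}(\theta)$, where $\eta=H(\theta)/\log|\mc X|$.
\end{corollary}

\section{Probability of Success subject to a Guesswork Budget}

An attacker limited to $e^{gn}$ queries, where $0<g<H(\theta)$, finds $X^n$ with probability $e^{-n\Lambda_\theta^*(g)+o(n)}$. Against a string of length $n/\eta$, the same number of queries amounts to a budget of $\eta g$ per letter. Hence $\theta_1$ has the better exponent at every such budget precisely when
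\begin{equation}
\Lambda^*_{\theta_1}(g)>\frac1\eta\Lambda^*_{\theta_2}(\eta g)\qquad\forall g\in(0,H(\theta_1)).
\tag{P}\label{eq:P}
\end{equation}
Theorem~3 of~\cite{source} asserts that \eqref{eq:P} holds for every $\theta_2\in\underline\Gamma^+_{\theta_1}$ if and only if $\theta_1$ satisfies the SEC. Here the correction involves the other end of the family.

\begin{theorem}
\label{thm:success}
Let $\theta\in\Theta_{|\mc X|}$, and let $J\subseteq(0,\infty)$ be an interval with $\sup J=\infty$. Then \eqref{eq:P} holds for all pairs $\theta_1=\tau(\theta,a_1)$, $\theta_2=\tau(\theta,a_2)$ with $a_1<a_2$ in $J$ if and only if $\tau(\theta,a)$ satisfies the weak SEC for all $a\in J$.
\end{theorem}

Taking $J=(0,\infty)$ in both theorems, we see that \eqref{eq:M} holds throughout $\Gamma^+_\theta$ if and only if \eqref{eq:P} does, and if and only if the weak SEC does. The comparison with the uniform source~\cite[Corollary~4]{source} again needs no condition.

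\begin{corollary}
\label{cor:success}
For every $\theta\in\Theta_{|\mc X|}$ and $0<g<\log|\mc X|$, we have $\log|\mc X|-g>\frac1\eta\Lambda^*_\theta(\eta g)$, where $\eta=H(\theta)/\log|\mc X|$.
\end{corollary}

\section{Properties of the SEC}

We now ask how much the SEC at the single source $\theta_1$ decides. We begin with a class on which the statements of~\cite{source} are correct.

\begin{theorem}
\label{thm:binary}
Suppose that, up to the order of the letters, $\theta_1$ is proportional to $(1,q,\dots,q)$ with $0<q<1$. Then $\theta_1$ satisfies the SEC, and \eqref{eq:M} and \eqref{eq:P} hold for every $\theta_2\in\underline\Gamma^+_{\theta_1}$. In particular, this is so for every $\theta_1\in\Theta_2$.
\end{theorem}

That binary sources satisfy the SEC is~\cite[Theorem~5]{source}; a single formula replaces the four lemmas used there. On larger alphabets the general statements fail.

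\begin{theorem}
\label{thm:false}
Let $|\mc X|\ge3$.
\begin{enumerate}
\item[(a)] There is a nonempty open set of sources $\theta_1\in\Theta_{|\mc X|}$ that satisfy the SEC, although \eqref{eq:M} and \eqref{eq:P} both fail for some $\theta_2\in\underline\Gamma^+_{\theta_1}$.
\item[(b)] There is a source $\theta_1\in\Theta_{|\mc X|}$ that does not satisfy the SEC, although \eqref{eq:M} and \eqref{eq:P} both hold for every $\theta_2\in\underline\Gamma^+_{\theta_1}$.
\end{enumerate}
\end{theorem}

Since the set in (a) is open, excluding ties between letters does not remove the problem. The failure in (b) concerns only the case $\Delta=0$, as the next result shows.

\begin{theorem}
\label{thm:local}
Let $\theta_1\in\Theta_{|\mc X|}$.
\begin{enumerate}
\item[(a)] If \eqref{eq:M} or \eqref{eq:P} holds for every $\theta_2\in\underline\Gamma^+_{\theta_1}$, then $\theta_1$ satisfies the weak SEC.
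\item[(b)] If $\theta_1$ satisfies the SEC, then there is $\epsilon\in(0,1)$ such that, for $\theta_2=\tau(\theta_1,\alpha)$ with $1<\alpha<1+\epsilon$, the inequality in \eqref{eq:M} holds for $0<\rho<\epsilon$, and the inequality in \eqref{eq:P} holds for $1-\epsilon<g/H(\theta_1)<1$.
\end{enumerate}
\end{theorem}

\section{Numerical Example}

Table~\ref{tab} illustrates Theorem~\ref{thm:false}(a); no proof depends on it. The source $\theta_1=(0.4,0.4,0.2)$ satisfies the SEC, because $S(\theta_1)\le V(\theta_1)\log2$. Inequality \eqref{eq:M} at $\rho=1$ requires $H_{1/2}/H$ to exceed its value in the first row, and this fails at $\alpha=14$. Letting $g\to0$ in \eqref{eq:P} requires $H_\infty/H$ not to exceed its value in the first row, where $H_\infty(\theta)=-\log\max_i\theta(i)$. This already fails at $\alpha=4$.

\begin{table}[ht]
\centering
\caption{Entropies of $\tau(\theta_1,\alpha)$ for $\theta_1=(0.4,0.4,0.2)$.}
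\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & $H$ & $V/H$ & $H_{1/2}/H$ & $H_\infty/H$\\
\hline
1  & 1.0549 & 0.0729 & 1.0195 & 0.8686\\
2  & 0.9650 & 0.1967 & 1.0587 & 0.8404\\
4  & 0.8079 & 0.2796 & 1.1114 & 0.8960\\
8  & 0.7059 & 0.0847 & 1.0663 & 0.9847\\
14 & 0.6935 & 0.0041 & 1.0107 & 0.9996\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The SEC says that $V/H$ has positive derivative along the tilted family at one point. On three or more letters, this is not enough to compare a source with all of its lower-entropy tilts. Monotonicity of $V/H$ along the whole family is necessary and sufficient for either ordering to hold throughout the family. The conclusions of~\cite{source} about binary sources and about the uniform source remain valid.

\appendix[Proofs]

Put $r(\theta)=V(\theta)/H(\theta)$ and $L_\theta=\Lambda_\theta/H(\theta)$. Then \eqref{eq:M} says that $L_{\theta_1}<L_{\theta_2}$ on $(0,\infty)$. When $\theta$ is fixed, we write $h(a)$, $r(a)$, $\Delta(a)$, and $L(a,\rho)$ for the values of $H$, $r$, $\Delta$, and $L(\rho)$ at the source $\tau(\theta,a)$.

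\begin{IEEEproof}[Proof of Theorem~\ref{thm:moments}]
We use Lemma~\ref{lem:id} below. If $\Delta\ge0$ on $J$, then $r$ is strictly increasing on $J$. By~\eqref{eq:der},
\begin{equation}
a\frac{\partial}{\partial a}\log\frac{h(a/t)}{h(a)}=r(a)-r(a/t).
\label{eq:key}
\end{equation}
For $a\in J$ and $t>1$ this is positive, since $a/t\in J$. So for $\rho>0$ the integrand in~\eqref{eq:int}, and hence $L(a,\rho)$, is strictly increasing in $a\in J$. This is \eqref{eq:M}.

Conversely, letting $\rho\downarrow0$ in~\eqref{eq:taylor} shows that \eqref{eq:M} implies $r(\theta_1)\le r(\theta_2)$. If this holds for all pairs, then $r$ is nondecreasing on $J$, and $\Delta\ge0$ on $J$ by~\eqref{eq:der}.
\end{IEEEproof}

\begin{lemma}
\label{lem:id}
For $\theta\in\Theta_{|\mc X|}$, $a>0$, and $\rho\ge-1$,
\begin{gather}
\frac{a h'(a)}{h(a)}=-r(a)<0,\qquad a r'(a)=\frac{\Delta(a)}{h(a)^2},\label{eq:der}\\
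L(a,\rho)=\int_1^{1+\rho}\frac{h(a/t)}{h(a)}\,dt.\label{eq:int}
\end{gather}
Consequently $L_\theta$ is strictly increasing and strictly convex on $[-1,\infty)$, and
\begin{equation}
L_\theta(\rho)=\rho+\tfrac12r(\theta)\rho^2+O(\rho^3)\qquad(\rho\to0).
\label{eq:taylor}
\end{equation}
Moreover, $r$ is strictly increasing on any interval on which $\Delta\ge0$.
\end{lemma}

\begin{IEEEproof}
Let $\psi(a)=\log\sum_i\theta(i)^a$ and $X\sim\tau(\theta,a)$. The cumulant generating function of $\log\theta(X)$ is $s\mapsto\psi(a+s)-\psi(a)$, and the information variable of $\tau(\theta,a)$ is $\psi(a)-a\log\theta(X)$. Therefore, along the family,
\[
h=\psi-a\psi',\qquad V=a^2\psi''>0,\qquad S=-a^3\psi'''.
\]
Thus $ah'=-V$ and $aV'=2V-S$, and the quotient rule gives~\eqref{eq:der}. Also $\frac{d}{dt}[t\psi(a/t)]=h(a/t)$, so for $\rho>-1$,
\[
\int_1^{1+\rho}h(a/t)\,dt=(1+\rho)\,\psi\Big(\frac a{1+\rho}\Big)-\psi(a)=\Lambda_{\tau(\theta,a)}(\rho).
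\]
This is~\eqref{eq:int}, and the case $\rho=-1$ follows by continuity. Hence $L_\theta'(\rho)=h(1/(1+\rho))/h(1)$ is positive and strictly increasing, with $L_\theta'(0)=1$ and $L_\theta''(0)=r(\theta)$. Finally, $r$ is positive and real analytic on $(0,\infty)$ and tends to $0$ as $a\to0$, so it is constant on no open interval. This gives the last claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:success}]
Suppose that $\Delta\ge0$ on $J$. For $a\in J$ and $0<t<1$ we have $a/t\in J$, so \eqref{eq:key} is negative. For $-1\le\rho<0$ the integral in~\eqref{eq:int} runs backwards, so $L(a,\rho)$ is again strictly increasing in $a\in J$. Lemma~\ref{lem:dual} gives \eqref{eq:P}.

Conversely, by Lemma~\ref{lem:dual} and~\eqref{eq:taylor} with $\rho\uparrow0$, \eqref{eq:P} implies $r(\theta_1)\le r(\theta_2)$. As before, $\Delta\ge0$ on $J$.
\end{IEEEproof}

The next lemma is the usual order reversal under the Legendre transform, with attention to strictness.

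\begin{lemma}
\label{lem:dual}
If $L_{\theta_1}<L_{\theta_2}$ on $[-1,0)$, then \eqref{eq:P} holds. If \eqref{eq:P} holds, then $L_{\theta_1}<L_{\theta_2}$ on $(-1,0)$.
\end{lemma}

\begin{IEEEproof}
For $0<x<1$, let
\[
I_\theta(x)=\frac{\Lambda^*_\theta(xH(\theta))}{H(\theta)}=\sup_{\rho\in\mathbb R}\{\rho x-L_\theta(\rho)\}.
\]
With $x=g/H(\theta_1)$, \eqref{eq:P} says that $I_{\theta_1}>I_{\theta_2}$ on $(0,1)$. The expression in braces is continuous, increasing for $\rho\le-1$, and concave for $\rho\ge-1$, and its slope at $0$ is $x-1<0$. So the supremum is attained in $[-1,0)$. For the first claim, take the maximizer $\rho$ for $\theta_2$:
\[
I_{\theta_2}(x)=\rho x-L_{\theta_2}(\rho)<\rho x-L_{\theta_1}(\rho)\le I_{\theta_1}(x).
\]
For the second, given $\rho\in(-1,0)$, take $x=L'_{\theta_1}(\rho)\in(0,1)$. Then $\rho$ is the maximizer for $\theta_1$, so
\[
\rho x-L_{\theta_1}(\rho)=I_{\theta_1}(x)>I_{\theta_2}(x)\ge\rho x-L_{\theta_2}(\rho),
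\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollaries~\ref{cor:moments} and~\ref{cor:success}]
Strict convexity and~\eqref{eq:taylor} give $L_\theta(\rho)>\rho$ for all nonzero $\rho\ge-1$. For $\rho>0$ this is Corollary~\ref{cor:moments}. At the maximizer $\rho\in[-1,0)$ it gives $I_\theta(x)<-\rho(1-x)\le1-x$, which is Corollary~\ref{cor:success} with $x=g/\log|\mc X|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:binary}]
Let $\theta\propto(1,e^{-1},\dots,e^{-1})$. Then $\theta_1$ is one of the sources $\tau(\theta,a)\propto(1,e^{-a},\dots,e^{-a})$. Let $p=p(a)$ be the total probability of the letters other than the first, so that $p'(a)<0$. The information variable equals $\log\frac1{1-p}$ plus $a$ times a Bernoulli$(p)$ variable. Hence
\[
\frac1{r(a)}=\frac{pa+\log\frac1{1-p}}{p(1-p)a^2}
=\frac1{1-p}\Bigg(\frac1a+\frac1{a^2}\sum_{j\ge0}\frac{p^j}{j+1}\Bigg).
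\]
The right side has negative partial derivative in $a$ and positive partial derivative in $p$. So $r'(a)>0$, that is, $\Delta(a)>0$, for all $a>0$. Now apply Theorems~\ref{thm:moments} and~\ref{thm:success} with $J=(0,\infty)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:false}]
For $0\le c\le1$ and $a>0$, define $\nu(c,a)\in\Theta_{|\mc X|}$ by
\[
\nu(c,a)\propto(1,e^{-ca},e^{-a},\dots,e^{-a}).
\]
For fixed $c$ this is a tilted family, since $\nu(c,a)=\tau(\nu(c,1),a)$. The information variable takes values in an interval of length $a$. Hence $S\le aV$, and
\begin{equation}
\Delta(\nu(c,a))\ge V^2+(2-a)HV>0\qquad\text{for }a\le2.
\label{eq:small}
\end{equation}
This bound is the idea of~\cite[Theorem~7]{source}. For three letters, $\nu(0,\cdot)$ is the family used in~\cite[Theorem~6]{source} to violate the SEC.

(a) The source $\theta_1=\nu(0,1)$ satisfies the SEC by~\eqref{eq:small}. As $\alpha\to\infty$, its tilt $\nu(0,\alpha)$ tends to $(\frac12,\frac12,0,\dots,0)$, so $H\to\log2$ and $V\to0$. Fix $\alpha>1$ with $r(\tau(\theta_1,\alpha))<r(\theta_1)$. We saw in the proofs of Theorems~\ref{thm:moments} and~\ref{thm:success} that each of \eqref{eq:M} and \eqref{eq:P} implies $r(\theta_1)\le r(\theta_2)$. So both fail for $\theta_2=\tau(\theta_1,\alpha)$. The strict inequalities $\Delta(\theta_1)>0$ and $r(\tau(\theta_1,\alpha))<r(\theta_1)$ persist in a neighborhood of $\theta_1$.

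(b) Let $C$ be the set of $c\in[0,1]$ such that $\Delta(\nu(c,a))<0$ for some $a$. It is open in $[0,1]$, and it contains $0$ by part (a) and~\eqref{eq:der}. So $c^*=\sup C>0$. Choose $c_n\in C$ with $c^*/2\le c_n\to c^*$, and $a_n$ with $\Delta(\nu(c_n,a_n))<0$. By~\eqref{eq:small} and Lemma~\ref{lem:vertex}, we have $2\le a_n\le2x_0/c^*$. Along a subsequence $a_n\to a^*$, and $\Delta(\nu(c^*,a^*))\le0$.

Theorem~\ref{thm:binary} now forces $c^*<1$. For $c^*<c\le1$ we have $\Delta(\nu(c,a))\ge0$ for all $a$, and by continuity the same holds at $c=c^*$. Thus $\theta_1=\nu(c^*,a^*)$ has $\Delta(\theta_1)=0$, while its whole tilted family satisfies the weak SEC. Theorems~\ref{thm:moments} and~\ref{thm:success} give \eqref{eq:M} and \eqref{eq:P} for every $\theta_2\in\underline\Gamma^+_{\theta_1}$.
\end{IEEEproof}

\begin{lemma}
\label{lem:vertex}
For each $k\ge2$ there is $x_0>0$ such that every $\theta\propto(1,e^{-x_2},\dots,e^{-x_k})$ with $\min_{i\ge2} x_i\ge x_0$ satisfies the SEC.
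\end{lemma}

\begin{IEEEproof}
All sums run over $2\le i\le k$. Put $x=\min_i x_i$, $d_i=x_i-x$, $w=\sum e^{-d_i}\in[1,k]$, and $v=\sum d_ie^{-d_i}\in[0,k]$. We let $x\to\infty$, with implied constants depending only on $k$. Since $d^je^{-d}$ is bounded on $d\ge0$,
\[
m_j:=\sum x_i^je^{-x_i}=e^{-x}\big(wx^j+jvx^{j-1}+O(x^{j-2})\big),\qquad 0\le j\le3.
\]
The information variable is $\log(1+m_0)+Y$, where $\mathbb E[Y^j]=m_j/(1+m_0)$ for $j=1,2,3$. So $H$, $V$, and $S$ equal $m_0+m_1$, $m_2$, and $m_3$, respectively, up to errors $O(x^3e^{-2x})$. Therefore
\begin{align*}
e^{2x}V^2&=w^2x^4+4vwx^3+O(x^2),\\
e^{2x}HV&=w^2x^3+O(x^2),\\
e^{2x}HS&=w^2x^4+(4vw+w^2)x^3+O(x^2).
\end{align*}
Hence $e^{2x}\Delta=w^2x^3+O(x^2)$, which is positive for large $x$ because $w\ge1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
Take $\theta=\theta_1$.

(a) Either ordering gives $r(\alpha)\ge r(1)$ for all $\alpha>1$. So $r'(1)\ge0$, and $\Delta(\theta_1)\ge0$ by~\eqref{eq:der}.

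(b) Choose $b>1$ with $\Delta>0$ on $[1/b,b^2]$. For $a\in[1,b]$ and $t\in[1/b,b]$, the right side of~\eqref{eq:key} has the sign of $t-1$. Let $1<\alpha\le b$. By~\eqref{eq:int}, $L_{\theta_1}(\rho)<L_{\theta_2}(\rho)$ for all nonzero $\rho\in[1/b-1,b-1]$. The case $t=1/b$ also gives
\[
L'_{\theta_2}(1/b-1)=\frac{h(\alpha b)}{h(\alpha)}<\frac{h(b)}{h(1)}<1.
\]
So for $h(b)/h(1)<x<1$ the maximizer defining $I_{\theta_2}(x)$ lies in $(1/b-1,0)$, and $I_{\theta_2}(x)<I_{\theta_1}(x)$ follows as in Lemma~\ref{lem:dual}. Take $\epsilon=\min\{b-1,\,1-h(b)/h(1)\}$.
\end{IEEEproof}

\end{document}
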